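# Sparse plus low-rank approximation of Personalized PageRank on undirected graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) attaches a probability vector to each of the $n$ nodes of a graph, so the full collection has $n^2$ entries. Vial and Subramanian showed that these vectors lie near a subspace of polynomially smaller dimension, for random directed graphs in which a few hubs receive a constant fraction of the edges. We ask what survives on an arbitrary graph.

We show that the phenomenon occurs on every sparse undirected graph, once each vector is allowed a sparse correction. Fix $\epsilon>0$. For every weighted undirected graph with $m$ edges and every teleportation probability, the PPR matrix is the sum of a matrix with $O(m^{1-c})$ nonzeros per row, a matrix of rank $O(m^{1-c})$, and an error whose rows have $l_1$ norm at most $\epsilon$ on degree-weighted average. Here $c=\Omega(\epsilon^5)$. When the teleportation probability is at least inverse polylogarithmic, such an approximation can be computed in expected time $m^{2-\Omega(c)}$. On simple undirected graphs, $m^2\exp(-\Omega((\log m)^{1/6}))$ numbers suffice to approximate every row. Finally, we consider decompositions with suitably bounded coefficients, a class that contains ours and that of Jeh and Widom. Within this class, a polynomial saving is in general impossible for all rows at once, and impossible even on average for directed graphs.

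## 1 Introduction

Personalized PageRank is a standard measure of proximity in graphs, used in ranking, recommendation and local clustering [3, 9]. The PPR vector $\pi_v$ of a node $v$ is the law of the endpoint of a random walk that starts at $v$ and stops with probability $\alpha$ before each step. An application that serves every node needs all $n$ of these vectors. They have $n^2$ entries even when the graph is sparse.

Vial and Subramanian [20] asked whether this collection is really as large as it looks. For $\alpha$ of order $1/\log n$, they proved that it has dimension $O(n^{1-c})$ up to a small $l_1$ error. Their graphs are directed configuration models in which a polynomially small set of hubs receives a constant fraction of all edges. Some assumption is needed, since the conclusion fails for a cycle.

In this work, we remove all structural assumptions for sparse undirected graphs, at the price of a sparse correction to each vector. For every undirected graph with $O(n)$ edges and every $\alpha$, there is one subspace of dimension $O(n^{1-c})$ such that a typical PPR vector comes within $\epsilon$ of it after $O(n^{1-c})$ coordinates are changed. Here $c>0$ is independent of the graph and of $\alpha$. Thus $O(n^{2-c})$ numbers give the entries of almost all PPR vectors explicitly. We also give an algorithm, a smaller saving that covers every row of a simple graph, and an extension to directed graphs without traps. Lower bounds for decompositions with bounded coefficients show that neither "undirected" nor "typical" can simply be dropped.

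The paper is organized as follows. Section 2 gives definitions and Section 3 reviews related work. Section 4 states the structural results, Section 5 presents the algorithm, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $e_v$ for the indicator row vector of $v$, $\mathbf 1$ for the all-ones column, and $\|A\|_\infty$ for the largest $l_1$ norm of a row of $A$. Logarithms are natural unless a base is shown.

### 2.1 Graphs

A *graph* is a set $V$ of $n$ nodes with a row stochastic matrix $P$. We let $m\ge n$ be the number of nonzero entries of $P$. The graph is *undirected* if $P(x,y)=w(x,y)/\sum_z w(x,z)$ for symmetric weights $w\geq 0$. In that case $P$ is reversible with respect to the degree distribution $\mu(x)\propto\sum_z w(x,z)$. An undirected graph is *simple* if its weights lie in $\{0,1\}$ and it has no loops. Then $\mu(x)\ge 1/m$ for all $x$. We never assume connectivity.

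### 2.2 Personalized PageRank (PPR)

For $\alpha\in(0,1)$, the PPR vectors $\pi_v$ are the rows of
$$\Pi=\alpha\,(I-(1-\alpha)P)^{-1}.$$
It is convenient to work in continuous time. Let $X_t$ jump according to $P$ at rate one, and let $T$ be an independent exponential time of rate $\lambda=\alpha/(1-\alpha)$. Then $\pi_v(w)=\mathbb P_v[X_T=w]$.

### 2.3 Dimensionality with sparse corrections

**Definition 1.** A *decomposition of size $r$ and weight $\beta$* is a matrix $\hat\Pi=S+WY$ such that

- $S$ has at most $r$ nonzero entries in each row;
- $Y$ has at most $r$ rows, called *basis vectors*, and $\|Y\|_\infty\le1$;
- $\|W\|_\infty\le\beta$.

Its error at $v$ is $\mathrm{err}(v)=\|\pi_v-e_v\hat\Pi\|_1$.

A decomposition of size $r$ is stored in $O(nr)$ numbers, and any entry is read off in $O(r)$ operations. The weight measures stability: perturbing the basis vectors by $\eta$ in $l_1$ changes each estimate by at most $\beta\eta$.

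The dimensionality $\Delta_n(\epsilon)$ of [20] corresponds to the case in which $S$ is diagonal and the basis vectors are rows of $\Pi$. In the scheme of Jeh and Widom [11], the basis vectors are the PPR vectors of a set of hubs, $S$ holds the contribution of walks that avoid the hubs, and the weight is one.

## 3 Related work

The closest works are [11] and [20]. Jeh and Widom introduced the splitting of a PPR vector into a partial vector and a combination of hub vectors. Vial and Subramanian bounded its size on the random graphs described above, and later turned the bound into a subquadratic algorithm for such graphs [21]. Their theorem concerns directed graphs with hubs and is not contained in ours. We use ordinary hubs in a preliminary step, but our low-rank part does not require the walk to hit any small set.

Gleich, Kloster and Nassar [10] bounded the number of entries needed for an $l_1$ approximation under a skewed degree assumption. They also showed that sparsity alone fails for stars. Bordenave, Caputo and Salez [4] proved cutoff at an entropic time on bounded-degree random digraphs. Caputo and Quattropani [5] used this to describe PPR on those graphs as a mixture of a localized part and the stationary distribution. That picture is the model for our division into short and long walks. A general graph need not mix or have a well-defined entropic time, so both parts need new arguments.

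Other compressed forms of PPR give different guarantees. Rounding [17] controls entrywise error. Bidirectional estimators [13] express an entry through sparse vectors of length $n$, which does not bound a dimension. Fornace and Lindsey [8] compress reversible chains with error bounds in the spectral and nuclear norms.

Sparse plus low-rank decompositions are the subject of Valiant's matrix rigidity [19]. The Hadamard, Fourier and circulant matrices are known to be non-rigid [2, 7], and Malykhin [15] obtained related approximation results in $L_p$. Those proofs use algebraic structure. Ours is an approximate non-rigidity theorem for which the only structure is sparsity and reversibility. As in Lokam's work [14], our lower bounds restrict the size of coefficients.

Several tools are borrowed. Random hub sets go back to Ullman and Yannakakis [18]. It is classical that hitting times of a stationary reversible chain are mixtures of exponentials [1, 12]. Norris, Peres and Zhai [16] proved non-concentration of hitting times from a fixed start. Lemma 4 is a statement of the same kind for additive functionals, proved by analytic continuation of the semigroup, as in Davies [6].

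## 4 Dimensionality analysis

### 4.1 Main result

Our main result follows from a key lemma, in which the integer $s$ controls the accuracy.

**Lemma 1.** *For every undirected graph, every $\alpha\in(0,1)$ and every integer $s\ge20$, there is a decomposition of size $3s^4m^{1-1/s^5}$ and weight $3^{s^4}$ such that, for every distribution $\nu$ on $V$,*
$$\sum_v\nu(v)\,\mathrm{err}(v)\le\frac{700}{s}\Big(1+\log\max_v\frac{\nu(v)}{\mu(v)}\Big).\tag{1}$$

The proof is outlined in Appendix A and completed in Appendix B. It has four steps.

1. Surround each node by a cell of about $R$ nodes, chosen so that each exit point of the cell has probability at most $1/R$. Cut the walk at its successive cell exits.
2. A walk with noticeably fewer than $\log m/\log R$ exits can end in only a few places. These walks give the sparse part.
3. A walk with noticeably more exits has more possible histories than endpoints. A second moment computation then shows that these walks give a nearly low-rank matrix.
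4. What remains are walks that move almost geodesically and stop almost exactly at the threshold. We show that the length of such a walk is close to an additive functional of the chain. By reversibility, an additive functional cannot concentrate.

Only Step 4 uses the assumption that the graph is undirected.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. In each of the following cases, $c>0$ and the implied constants depend only on $\epsilon$, and on $D$ in (b).*

*(a) For every undirected graph and every $\alpha$, there is a decomposition of size $O(m^{1-c})$ and weight $O(1)$ with $\sum_v\mu(v)\,\mathrm{err}(v)\le\epsilon$. One can take $c=\lceil700/\epsilon\rceil^{-5}$.*

*(b) For every simple undirected graph with $m\le Dn$ and every $\alpha$, there is a decomposition of size $O(n^{1-c})$ and weight $O(1)$ with $\mathrm{err}(v)\le\epsilon$ for all but $\epsilon n$ nodes.*

*(c) For every simple undirected graph and every $\alpha$, there is a decomposition of size $O(m\exp(-c(\log m)^{1/6}))$ and weight $m^{o(1)}$ with $\mathrm{err}(v)\le\epsilon$ for every node.*

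*(d) For every simple undirected graph, of any density, and every $\alpha\le c$, there is a decomposition of size $O(n^{1-c})$ and weight $O(1)$ with $\sum_v\mu(v)\,\mathrm{err}(v)\le\epsilon$.*

*Proof.* See Appendix C.1.

In particular, part (d) applies in the regime $\alpha=\Theta(1/\log n)$ of [20] to all sufficiently large simple undirected graphs.

### 4.2 Directed graphs without traps

Step 4 can be replaced by the assumption that small sets are left quickly. The guarantee then holds for every row.

**Theorem 2.** *Consider any graph, possibly directed. Suppose that, from any node of any set $B$ with $|B|\le m^\gamma$, the expected number of steps to leave $B$ is at most $\theta\log(2|B|)$. Then for every integer $s\ge20$ with $s^4\ge2/\gamma$, there is a decomposition with the size and weight of Lemma 1 and*
$$\max_v\mathrm{err}(v)\le\frac{1+16\,\theta\alpha\log m}{s}.\tag{2}$$

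*Proof.* See Appendix C.2.

For constant $\gamma,\theta$ and $\alpha=O(1/\log m)$, this gives a polynomial saving at any fixed error, without hubs.

### 4.3 Comments on assumptions

The sparse part cannot be omitted.

**Claim 1.** *On the $n$-cycle with $\alpha=1/\log n$, any matrix that approximates $\Pi$ with average row error at most $1/16$ has rank $\Omega(n/\sqrt{\log n})$.*

*Proof.* See Appendix C.3.

Our next result concerns the two main restrictions in Theorem 1.

**Theorem 3.**

*(a) For every $\beta\ge1$ there is an infinite family of bounded-degree directed graphs, with doubly stochastic $P$ and $\alpha=\Theta(1/\log n)$, on which every decomposition of weight $\beta$ with $\frac1n\sum_v\mathrm{err}(v)\le1/256$ has size $\Omega(n/\log^2n)$.*

*(b) For every $c>0$ there are $c'>0$ and an infinite family of simple undirected graphs, with $m\le4n$ and $\alpha=1/\log n$, on which every decomposition of weight $n^{c'}$ with $\max_v\mathrm{err}(v)\le1/256$ has size at least $n^{1-c}$.*

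*Proof.* See Appendix C.4.

Thus Theorem 1(a) is false for directed graphs, even when the stationary distribution is uniform. Likewise, the saving in Theorem 1(c) cannot be made polynomial. Both conclusions concern decompositions obeying the stated weight bounds. We prove no lower bound for unrestricted weights.

## 5 Algorithms

The construction behind Lemma 1 gives the following algorithm.

1. Find the cells by a rounded power iteration.
2. Solve a small linear system in each cell to find its exit probabilities.
3. Compute the sparse part by a local dynamic program around each node.
4. Draw the random node sets that index the basis vectors, and estimate the basis vectors and their coefficients by sampling paths.

We count arithmetic operations on real numbers. A sample from a preprocessed discrete distribution takes constant time.

**Theorem 4.** *Let $s\ge20$ be an integer, and suppose $\log_2m\ge8s^9$ and $\alpha\ge m^{-1/s^5}$. The algorithm runs in expected time $O(s^8m^{2-1/(2s^5)}/\alpha)$. It returns $S+WY$, with at most $m^{1-1/s}$ nonzeros in each row of $S$ and at most $2s^4m^{1-1/s^5}$ basis vectors in expectation. Under their respective hypotheses, (1) and (2) hold with $\mathbb E[\mathrm{err}(v)]$ in place of $\mathrm{err}(v)$.*

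*Moreover, fix $\epsilon\in(0,1)$ and suppose the graph is simple and undirected with $\alpha\ge(\log m)^{-O(1)}$. Then a variant of the algorithm achieves $\mathbb E[\mathrm{err}(v)]\le\epsilon$ for every $v$ in expected time $m^2\exp(-\Omega((\log m)^{1/9}))$.*

*Proof.* See Appendix C.5.

These are asymptotic statements. The constants are far too large to predict practical performance.

## 6 Conclusions

On every sparse undirected graph, a typical PPR vector is close to a common subspace of polynomially smaller dimension, up to a sparse correction. Neither hubs nor randomness in the graph are needed. Several questions remain. The exponent $\Omega(\epsilon^5)$ is surely not optimal, and we do not know whether the best exponent must vanish with $\epsilon$. The best saving for all rows lies between Theorem 1(c) and Theorem 3(b). Finally, we do not know whether decompositions of very large weight can handle all sparse directed graphs.

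---

**Note on the organization of appendices:** Appendix A describes the construction and derives Lemma 1 from Lemmas 2–5. Appendix B proves those lemmas. Appendix C contains the remaining proofs.

## A Lemma 1 proof outline

Fix an integer $s\ge20$ and set
$$k=s^4,\qquad \ell=s^4-8s^3,\qquad b=m^{1/(s^5-2s^4)},\qquad R=b^s,\qquad\Lambda=Rb^5 .$$
Note that $b\ge m^{1/s^5}$. If $b\le s^4$, the permitted size exceeds $n$ and we can take $S=\Pi$. We therefore assume $b>s^4$. Then
$$m\,(b/R)^k=b^{-k},\qquad \Lambda^{\ell+3}\le m\,b^{-k}\le m^{1-1/s},\qquad 4nk\,e^{-R/(3b)}\le1.\tag{3}$$
The second relation holds because $(s+5)(\ell+3)\le s^5-3s^4$. The third holds because $\log(4nk)\le(s^5+2)\log b\le b^3\le R/(3b)$.

The graph may be directed until Appendix A.4.

### A.1 Cells (Step 1)

For $K\subset V$, let $\tau_K=\inf\{t\ge0:X_t\in K\}$. Let $h_K(x,y)$ be the probability that the walk from $x$ visits $y$ before time $T\wedge\tau_K$.

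**Definition 2.** A *cell system* consists of a hub set $K$, cells $B(x)$ for $x\in U:=V\setminus K$, and an auxiliary undirected graph $H$ on $U$ with distance $d$, such that:

1. $|K|\le4m/b$, $x\in B(x)\subset U$, and $|B(x)|\le Rb^2$;
2. $h_K(x,y)\le1/R$ for $y\in U\setminus B(x)$;
3. $d(x,y)\le1$ if $y\in U$ belongs to $B(x)$ or is an out-neighbor of a node of $B(x)$;
4. every $d$-ball of radius $j$ has at most $\Lambda^j$ nodes.

**Lemma 2.** *Every graph has a cell system.*

*Proof.* See Appendix B.1.

Fix a cell system and let $\zeta=T\wedge\tau_K$. For a walk started in $U$, put $\sigma_0=0$. If $\sigma_j<\zeta$, let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which the walk is outside $B(X_{\sigma_j})$. Let $N$ be the largest $j$ with $\sigma_j<\zeta$.

By property 3, each jump before $\zeta$ has $d$-length at most one. Also, the walk is within distance one of its latest point $X_{\sigma_j}$, and consecutive points $X_{\sigma_j}$ are within distance one of each other. Hence
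$$d(X_t,X_{t'})\le2+\#\{j:t<\sigma_j\le t'\}\qquad(t\le t'<\zeta).\tag{4}$$

For $x\in U$, define
$$Z(x,y)=\mathbb P_x[T<\sigma_1,\ X_T=y],\qquad \mathbb P_x[\sigma_1<T,\ X_{\sigma_1}=y]=\begin{cases}M(x,y),&y\in U,\\F(x,y),&y\in K.\end{cases}$$
All other entries of $Z,M,F$ are zero, except that $F(x,x)=1$ for $x\in K$. Then $Z+M+F$ is row stochastic. By property 2, every entry of $M$ is at most $1/R$.

The strong Markov property gives $\Pi=Z+F\Pi+M\Pi$. Iterating,
$$\Pi=\sum_{j<k}M^jZ+W_0\Pi+M^k\Pi,\qquad W_0=\sum_{j<k}M^jF .\tag{5}$$
The matrix $W_0$ is nonnegative, has row sums at most one, and vanishes outside the columns indexed by $K$.

### A.2 Short walks (Step 2)

We have $(M^jZ)(v,w)=\mathbb P_v[T<\tau_K,\,N=j,\,X_T=w]$. For $v\in U$, let $I_v$ be the diagonal projection onto the $d$-ball of radius $\ell$ around $v$, and define
$$e_vS=\sum_{j<k}e_v(MI_v)^jZ .$$
Rows indexed by $K$ are zero. Row $v$ is supported within distance $\ell+1$ of $v$, so it has at most $\Lambda^{\ell+1}\le m^{1-1/s}$ nonzeros.

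Every walk counted in $\sum_{j<k}M^jZ$ but not in $S$ belongs to the event
$$\mathcal G=\Big\{T<\tau_K,\ N<k,\ \sup_{t<T}d(X_0,X_t)>\ell\Big\}.$$
Writing $\omega(v)=\mathbb P_v[\mathcal G]$, which is zero for $v\in K$, we obtain
$$\Big\|e_v\Big(\sum_{j<k}M^jZ-S\Big)\Big\|_1\le\omega(v).\tag{6}$$

### A.3 Long walks (Step 3)

Let $D_1,\dots,D_{k-1}$ be diagonal matrices whose diagonal entries are independent, and equal $b$ with probability $1/b$ and zero otherwise. Define
$$A_1=M,\qquad A_{i+1}=A_i(I-D_i)M,\qquad W_i=A_iD_i,\qquad E=A_k .$$
Since $A_iM^{k-i}=W_iM^{k-i}+A_{i+1}M^{k-i-1}$, we have
$$M^k=\sum_{i=1}^{k-1}W_iM^{k-i}+E.\tag{7}$$
Let $r_i$ be the number of nonzero entries of $D_i$. Then $W_i$ has at most $r_i$ nonzero columns.

**Lemma 3.** *Let $k\geq2$ be any integer and let $b,R\geq 2$. Let $M$ be any nonnegative $n\times n$ matrix with row sums at most one and entries at most $1/R$. Suppose $n(b/R)^k\le b^{-4}$ and $4nke^{-R/(3b)}\le1$. Then $\mathbb E\|e_vE\|_1\le b^{-2}$ for every $v$. Furthermore, some realization satisfies*
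$$\sum_{i=1}^{k-1}r_i+\#\{v:\|e_vE\|_1>1/b\}\le\frac{2kn}{b},\qquad\sum_{i=1}^{k-1}\|W_i\|_\infty\le3^{k-1}-1.$$

*Proof.* See Appendix B.2.

### A.4 Borderline walks (Step 4)

It remains to bound $\omega$. We use the following non-concentration property.

**Lemma 4.** *Let the graph be undirected, let $g:V\to[0,\infty)$, and put $A=\int_0^Tg(X_t)\,dt$. If $\nu$ is a distribution with $\nu\le\kappa\mu$, then for $0<a<a'$,*
$$\mathbb P_\nu[a<A<a']\le2(1+\log\kappa)\log(a'/a).$$

*Proof.* See Appendix B.3.

The number of exits $N$ is not of this form, because each exit depends on the previous one. We will construct a function $g$ for which $A$ is close to $k$ on most of $\mathcal G$. This yields the next bound.

**Lemma 5.** *For every undirected graph, every cell system and every distribution $\nu\le\kappa\mu$,*
$$\sum_v\nu(v)\,\omega(v)\le\frac{621}{s}(1+\log\kappa).$$

*Proof.* See Appendix B.4.

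### A.5 Completing the proof of Lemma 1

By (3), Lemma 3 applies. Fix the realization it provides, and set
$$\hat\Pi=S+W_0\Pi+\sum_{i=1}^{k-1}W_iM^{k-i}\Pi .\tag{8}$$
The basis vectors are $\pi_u$ for $u\in K$, and $e_uM^{k-i}\Pi$ for the pairs $(i,u)$ with $D_i(u,u)\ne0$. Each has $l_1$ norm at most one. By (5), (6) and (7), row $v$ has error at most $\omega(v)+\|e_vE\|_1$.

Whenever $\|e_vE\|_1>1/b$, we add $\pi_v$ to the basis and use it as row $v$. There are now at most $4m/b+2kn/b\le3s^4m^{1-1/s^5}$ basis vectors, the weight is at most $3^{k-1}$, and
$$\mathrm{err}(v)\le\omega(v)+1/s\qquad\text{for every }v.\tag{9}$$
So far this holds for any graph. For an undirected graph, Lemma 5 and (9) give (1). ∎

## B Lemma 1 proof details

### B.1 Proof of Lemma 2

Let $K_0$ contain each node independently with probability $1/b$. Fix a trajectory and list its distinct nodes in order of first visit. The $j$-th node is visited before $\tau_{K_0}$ with probability $(1-1/b)^j$. Hence $\mathbb E\sum_yh_{K_0}(x,y)\le b$ for every $x$.

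Let $K_1=\{x:\sum_yh_{K_0}(x,y)>b^2\}$. By Markov's inequality, $\mathbb E|K_1|\le n/b$, so we can fix $K_0$ with $|K_0|+|K_1|\le2n/b$. Let $K_2$ be the set of nodes with more than $b$ out-neighbors, so that $|K_2|\le m/b$. Put $K'=K_0\cup K_1\cup K_2$.

For $x\notin K'$, let $B'(x)=\{y:h_{K'}(x,y)>1/R\}$. Since $h_K$ decreases as $K$ grows,
$$x\in B'(x)\subset V\setminus K',\qquad|B'(x)|\le Rb^2,\qquad h_{K'}(x,y)\le1/R\ \text{ for }y\notin B'(x).\tag{10}$$
The rest of the proof uses only (10), $K_2\subset K'$, and $|K'|\le3m/b$.

Let $\bar B(x)$ consist of $B'(x)$ and its out-neighbors. Then $|\bar B(x)|\le2Rb^3$. Let $K_3$ be the set of nodes that belong to more than $2Rb^4$ of the sets $\bar B(x)$. Counting incidences gives $|K_3|\le n/b$.

Take $K=K'\cup K_3$ and $B(x)=B'(x)\setminus K$. Join $x,y\in U$ in $H$ if $y\in\bar B(x)$ or $x\in\bar B(y)$. Properties 1–3 are immediate. Each closed neighborhood in $H$ has at most $2Rb^3+2Rb^4\le\Lambda$ nodes, which gives property 4. ∎

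### B.2 Proof of Lemma 3

For a path $x=(x_0,\dots,x_k)$, let $M[x]=\prod_{i=1}^kM(x_{i-1},x_i)\le R^{-k}$. Then
$$E(v,w)=\sum_{x:\,x_0=v,\ x_k=w}M[x]\prod_{i=1}^{k-1}\big(1-D_i(x_i,x_i)\big).$$
The variables $1-D_i(y,y)$ are independent over pairs $(i,y)$, with mean zero and variance $b-1$. Two distinct paths from $v$ to $w$ differ at some interior position, so their terms are orthogonal. Therefore
$$\sum_w\mathbb E[E(v,w)^2]=(b-1)^{k-1}\sum_{x:\,x_0=v}M[x]^2\le(b/R)^k .$$
By Cauchy–Schwarz, $\mathbb E\|e_vE\|_1\le(n(b/R)^k)^{1/2}\le b^{-2}$.

It follows that $\mathbb P[\|e_vE\|_1>1/b]\le1/b$. The count in the lemma thus has mean at most $kn/b$, and it exceeds $2kn/b$ with probability at most $1/2$.

Each row sum of $MD_i$ is a sum of independent terms in $[0,b/R]$, with mean at most one. By the Chernoff bound, it exceeds two with probability at most $e^{-R/(3b)}$. So with probability at least $3/4$, we have $\|MD_i\|_\infty\le2$ and $\|M(I-D_i)\|_\infty\le3$ for all $i$. On this event $\|W_i\|_\infty\le2\cdot3^{i-1}$. Summing over $i$, both conclusions hold with probability at least $1/4$. ∎

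### B.3 Proof of Lemma 4

First suppose $g>0$. Let $Q=(1+\lambda)I-P$ and $\mathcal H=\mathrm{diag}(g)^{-1}Q$. Reparametrize the killed walk by the clock $\int_0^tg(X_u)\,du$. The resulting chain has generator $-\mathcal H$ and lifetime $A$. Hence, for $a\ge0$,
$$\mathbb P_\nu[A>a]=\Phi(a),\qquad\text{where }\Phi(z)=\nu\,e^{-z\mathcal H}\mathbf 1 .$$

By reversibility, $Q$ is self-adjoint on $L^2(\mu)$ and $Q\succeq\lambda I$. Define the inner product $\langle u,u'\rangle_*=\langle u,Qu'\rangle_\mu$. Since
$$\langle u,\mathcal Hu'\rangle_*=\langle Qu,\mathrm{diag}(g)^{-1}Qu'\rangle_\mu,$$
the operator $\mathcal H$ is self-adjoint and positive for this inner product. So $e^{-z\mathcal H}$ is a contraction for $\|\cdot\|_*$ when $\operatorname{Re}z\ge0$. As $Q\mathbf 1=\lambda\mathbf 1$, we get
$$\lambda\,\|e^{-z\mathcal H}\mathbf 1\|_\mu^2\le\|e^{-z\mathcal H}\mathbf 1\|_*^2\le\|\mathbf 1\|_*^2=\lambda .$$
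Cauchy–Schwarz now gives $|\Phi(z)|\le\|\nu/\mu\|_\mu\le\sqrt\kappa$ for $\operatorname{Re}z\ge0$.

Consider the entire function $\Psi(u)=\Phi(e^u)$. It is bounded by $\sqrt\kappa$ on the strip $|\operatorname{Im}u|\le\pi/2$, and by one on the real line. The three-lines theorem, applied to each half of the strip, gives
$$|\Psi(u)|\le\kappa^{|\operatorname{Im}u|/\pi}\qquad(|\operatorname{Im}u|\le\pi/2).$$
For real $u$, Cauchy's estimate on the circle of radius $1/(1+\log\kappa)$ yields $|\Psi'(u)|\le e^{1/\pi}(1+\log\kappa)\le2(1+\log\kappa)$. Integrating from $\log a$ to $\log a'$ proves the bound.

For general $g\ge0$, apply this to $g+\eta$, whose functional is $A+\eta T$. Let $\eta\downarrow0$ and use Fatou's lemma. ∎

### B.4 Proof of Lemma 5

We place random marks on the trajectory, at a rate chosen so that the walk typically travels a distance of order $s$ between marks. The total distance traveled between marks will be close to $k$ on $\mathcal G$, and it will also be close to an additive functional. The marks are used only in this proof. We consider walks started in $U$, since $\omega$ vanishes on $K$.

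**Choice of marking rates.** Given $\rho\in[0,2]^U$, mark times in $[0,\zeta)$ by a Poisson process of intensity $\rho(X_t)$. Let $t_1<\dots<t_J$ be the marks, and put $t_0=0$ and $t_{J+1}=\zeta$. For $0\le j\le J$, the *radius* of the $j$-th piece is
$$\xi_j=\sup\{d(X_{t_j},X_t):t_j\le t<t_{j+1}\}.$$
Given the past at time $t_j$, on the event $j\le J$, the marked walk continues as a fresh copy started at $X_{t_j}$.

Let $\phi_x(\rho)=\mathbb P_x[\xi_0\ge s]$. If $\tau$ is the first time at which the walk is at distance $s$ from $x$, then
$$\phi_x(\rho)=\mathbb E_x\Big[1(\tau<\zeta)\exp\Big(-\int_0^\tau\rho(X_t)\,dt\Big)\Big],$$
which is continuous in $\rho$. Also $\phi_x(\rho)\le1/(1+\rho(x))$, because the walk must jump before its first mark. By Brouwer's theorem, the map
$$\rho\mapsto\Big(\min\big\{2,\max\{0,\ \rho(x)+\phi_x(\rho)-\tfrac12\}\big\}\Big)_{x\in U}$$
has a fixed point, which we use from now on. No coordinate equals two, as this would require $1/2\le\phi_x\le1/3$. Consequently,
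$$\phi_x\le\tfrac12\ \text{ for all }x\in U,\qquad\phi_x=\tfrac12\ \text{ whenever }\rho(x)>0.\tag{11}$$

Jumps have length at most one. Restarting the walk at time $\tau$ and using (11), we get by induction that $\mathbb P_x[\xi_0\ge js]\le2^{-j}$ for all $x$ and $j$. Hence
$$f(x):=\mathbb E_x[\xi_0]\le2s,\qquad\mathbb E_x[\xi_0^2]\le6s^2.\tag{12}$$

**There are few marks on $\mathcal G$.** By (4), a piece of radius at least $s$ contains at least $s-2$ exit times. So on $\mathcal G$, at most $k/(s-2)\le2s^3$ pieces have radius at least $s$.

On the other hand, each piece with $j\ge1$ starts at a node where $\rho>0$. By (11), it has radius at least $s$ with conditional probability exactly $1/2$. Extend the indicators of these events beyond $J$ by independent fair coins. The result is a sequence of independent fair coins, so Chebyshev's inequality gives
$$\mathbb P_\nu[\mathcal G,\ J\ge8s^3]\le\mathbb P[\mathrm{Bin}(8s^3,\tfrac12)\le2s^3]\le\frac1{2s^3}\le\frac1s.\tag{13}$$

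**The radii sum to about $k$.** Almost surely no mark coincides with a jump. The triangle inequality therefore gives $\sum_j\xi_j\ge\sup_{t<\zeta}d(X_0,X_t)$. Summing (4) over the pieces gives $\sum_j\xi_j\le N+2(J+1)$. Thus, on $\mathcal G\cap\{J<8s^3\}$,
$$\ell<\sum_{j=0}^J\xi_j<k+16s^3.\tag{14}$$

**The radii sum to about an additive functional.** Let $g=\rho f$ on $U$ and $g=0$ on $K$. Put
$$A=\int_0^Tg(X_t)\,dt,\qquad a_j=\int_{t_j}^{t_{j+1}}g(X_t)\,dt .$$
On $\mathcal G$ we have $\zeta=T$, so $A=\sum_{j\le J}a_j$. Conditioning on the trajectory and on $\zeta$ shows that
$$\mathbb E_x[a_0]=\mathbb E_x\int_0^\zeta f(X_t)\rho(X_t)\,e^{-\int_0^t\rho(X_u)du}\,dt=\mathbb E_x[f(X_{t_1})1(J\ge1)].$$
It follows that
$$\delta_j=1(j\le J)\big(\xi_j-f(X_{t_j})-a_j\big)+1(j<J)\,f(X_{t_{j+1}}),\qquad j\ge0,$$
is a martingale difference sequence.

The variable $\int_0^{t_1}\rho(X_t)\,dt$ is stochastically dominated by a standard exponential. Together with (12), this gives $\mathbb E_x[a_0^2]\le8s^2$. So $\delta_j$ has $L^2$ norm at most $(\sqrt6+\sqrt8+2)s\le8s$. By orthogonality and Chebyshev's inequality,
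$$\mathbb P_\nu\Big[\Big|\sum_{j<8s^3}\delta_j\Big|>s^3\Big]\le\frac{8s^3\cdot64s^2}{s^6}=\frac{512}s.\tag{15}$$
On $\mathcal G\cap\{J<8s^3\}$, the terms involving $f$ telescope:
$$\sum_{j<8s^3}\delta_j=\sum_{j=0}^J\xi_j-A-f(X_0).\tag{16}$$

**Overall bound.** Suppose $\mathcal G$ occurs but the events in (13) and (15) do not. Then (12), (14) and (16) imply
$$s^4-10s^3<A<s^4+17s^3 .$$
For $s\ge20$, the ratio of these endpoints is at most $1+54/s$. By Lemma 4, this event has probability at most $108(1+\log\kappa)/s$. Adding (13) and (15) completes the proof. ∎

## C Other proofs

### C.1 Proof of Theorem 1

Part (a) is Lemma 1 with $\nu=\mu$ and $s=\lceil700/\epsilon\rceil$.

For (b) and (c), let $V_\epsilon=\{v:\mathrm{err}(v)>\epsilon\}$. If this set is nonempty, apply (1) with $\nu=\mu(\cdot\mid V_\epsilon)$. This gives $\mu(V_\epsilon)\le e^{1-\epsilon s/700}$. For a simple graph, therefore,
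$$|V_\epsilon|\le m\,e^{1-\epsilon s/700}.\tag{17}$$
Part (b) follows by taking $s=\lceil700\epsilon^{-1}(1+\log(D/\epsilon))\rceil$.

For (c) we may assume $m$ is large. Take $s=\lceil(\log m)^{1/6}\rceil$, and add $\pi_v$ to the basis for each $v\in V_\epsilon$. Since $m^{-1/s^5}\le\exp(-(\log m)^{1/6}/32)$, the size bound follows from (17). The weight is $3^{s^4}=m^{o(1)}$.

For (d), assume $n$ is large and let $s=\lceil700/\epsilon\rceil$ and $\gamma=1/(2s^5)$. If $m\le n^{1+\gamma}$, part (a) gives size $O(m^{1-2\gamma})=O(n^{1-\gamma})$.

Otherwise, the nodes of degree below $n^{\gamma/2}$ have total $\mu$-mass at most $n^{-\gamma/2}$. Let $M$ be $(1-\alpha)P$ with the rows of these nodes set to zero. Lemma 3 applies to $M$ with $R=n^{\gamma/2}$, $b=n^{\gamma/4}$ and $k=8/\gamma$. As in Appendix A.5, we obtain a decomposition of size $2kn/b$ and weight $O(1)$ in which each row is either exact or within $1/b$ of the corresponding row of $M^k\Pi$.

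Finally, $0\le M^k\Pi\le\Pi$ entrywise. Since $\mu$ is stationary, the $\mu$-average row sum of $\Pi-M^k\Pi$ is at most $k(\alpha+n^{-\gamma/2})$. So the average error is at most $\epsilon$ when $\alpha\le\epsilon/(2k)$. ∎

### C.2 Proof of Theorem 2

By (9), it suffices to bound $\omega$. We have $d(X_0,X_t)\le N+1$ for $t<\zeta$, so $\mathcal G$ implies $\ell\le N<k$. Hence
$$\omega(v)\le\sum_{j=\ell}^{k-1}(M^jZ\mathbf 1)(v)\le8s^3\max_{x\in U}\mathbb P_x[T<\sigma_1].$$
Each cell satisfies $2|B(x)|\le b^{s+3}\le m^{2/s^4}\le m^\gamma$. The walk is stopped with probability $\alpha$ before each step, so the hypothesis gives $\mathbb P_x[T<\sigma_1]\le2\alpha\theta\log m/s^4$. Thus $\omega(v)\le16\,\theta\alpha\log m/s$. ∎

### C.3 Proof of Claim 1

The displacement of the walk has second moment at most $1/\alpha$. So $\pi_v$ gives mass at least $3/4$ to the arc of radius $2/\sqrt\alpha$ around $v$. At least half of the rows have error at most $1/8$, and among these we can greedily choose $\Omega(n\sqrt\alpha)$ nodes with disjoint arcs.

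Restrict the approximating matrix to these rows and sum its columns over each arc. In every row of the resulting square matrix, the diagonal entry is at least $5/8$ and the other entries have absolute sum at most $3/8$. This matrix is strictly diagonally dominant and hence nonsingular. ∎

### C.4 Proof of Theorem 3

Let $q$ be prime, let $p\ge2$, and put $\Omega=\mathbb F_q^p\times\mathbb F_q$ and $\bar n=|\Omega|=q^{p+1}$. Let $\Gamma_i$ be the Markov kernel on $\Omega$ that, from $(x,z)$, draws a uniform $y_i\in\mathbb F_q$, adds $x_iy_i$ to $z$, and replaces $x_i$ by $y_i$. Each row and column of $\Gamma_i$ has $q$ entries equal to $1/q$. The product $\Gamma=\Gamma_1\cdots\Gamma_p$ is
$$\Gamma\big((x,z),(y,z')\big)=q^{-p}\,1\big(z'=z+\langle x,y\rangle\big).$$
Call a pair *incident* if its entry in $\Gamma$ is positive.

**Claim 2.** *Let $\Pi'\ge c_0\Gamma$ entrywise, where $c_0>0$. Let $S'$ have $a$ nonzero entries, let $L=\sum_{j\le r}u_jy_j^{\mathsf T}$, and put $w=\sum_j\|u_j\|_1\|y_j\|_1$. Then the absolute values of the entries of $\Pi'-S'-L$ sum to at least*
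$$c_0\Big(\bar n-\frac{qa}{\bar n}-rq^3(1+\log\bar n)\Big)-\frac{2w}q .$$

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Then
$$q^p\,\Gamma-\tfrac1q\mathbf 1\mathbf 1^{\mathsf T}=\sum_{t\ne0}\big[\chi(t\langle x,y\rangle)\big]_{x,y}\otimes\big[\tfrac1q\chi(t(z-z'))\big]_{z,z'} .$$
The first factors are $q^{p/2}$ times unitary matrices, and the second factors are mutually orthogonal projections. So this matrix has spectral norm $q^{p/2}\le\sqrt{\bar n}$. A combinatorial rectangle of area $\mathcal A$ therefore contains at most $\mathcal A/q+\sqrt{\bar n\mathcal A}$ incident pairs. This is at most $2\mathcal A/q$ if $\mathcal A\ge q^2\bar n$, in which case we call the rectangle *large*.

Taking absolute values entrywise, write $|u_j||y_j|^{\mathsf T}$ as the integral over $t,t'>0$ of the indicator of the rectangle $\{|u_j|>t\}\times\{|y_j|>t'\}$. Order the rows by decreasing $|u_j|$ and the columns by decreasing $|y_j|$. The rectangles that are not large contain only positions $(i,i')$ with $ii'<q^2\bar n$. There are at most $q^2\bar n(1+\log\bar n)$ such positions.

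Call a pair *exceptional* if it is one of these positions for some $j$, or if it lies in the support of $S'$. The entries of $\Gamma$ are at most $q/\bar n$ and sum to $\bar n$. So the other pairs carry $\Gamma$-mass at least $\bar n-qa/\bar n-rq^3(1+\log\bar n)$. Only large rectangles meet these pairs, so $|L|$ sums to at most $2w/q$ over those that are incident. At each of them the error is at least $c_0\Gamma-|L|$. Summing proves the claim. ∎

**Part (a).** Fix a prime $q\ge1024\beta$ and let $p\to\infty$. Arrange $2p$ copies of $\Omega$ as layers in a directed cycle, identifying layer $2p$ with layer $0$. The transition from layer $i-1$ to layer $i$ is $\Gamma_i$ for $1\le i\le p$, and the identity for $p<i\le2p$. Then $n=2p\bar n$, the degrees are at most $q$, and $P$ is doubly stochastic. Take $\alpha=1/p=\Theta(1/\log n)$.

For any $i,j\in\{p+1,\dots,2p\}$, the $(i,j)$ block of $P^t$ equals $\Gamma$ for $t=2p-i+j\le3p$. The same block of $\Pi$ is therefore at least $\alpha(1-\alpha)^{3p}\Gamma\ge\Gamma/(64p)$.

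Consider a decomposition of size $r$ and weight $\beta$, and apply Claim 2 to each of these $p^2$ blocks. The values of $a$ sum to at most $nr$, and the values of $w$ sum to at most $\beta n$. We obtain
$$\sum_v\mathrm{err}(v)\ge\frac n{128}-\frac{qr}{32}-\frac{prq^3(1+\log\bar n)}{64}-\frac{2\beta n}q\ge\frac{3n}{512}-O(r\log^2n).$$
If the left side is at most $n/256$, then $r=\Omega(n/\log^2n)$.

**Part (b).** Fix $p$ with $4/(p+2)<c$ and let $q\to\infty$. Take layers $0,\dots,p$, each a copy of $\Omega$. Whenever $\Gamma_i(u,u')>0$, join $u$ in layer $i-1$ to $u'$ in layer $i$ by $(2p)^{i-1}$ paths of length two, each with a new middle node. Attach $hq(2p)^{p-1}$ leaves to each node of layer $p$, where $h=\lceil\log\bar n\rceil$.

This graph is simple and has $n=q^{p+2+o(1)}$ nodes. Every edge meets a middle node or a leaf, so $m\le4n$. For $\alpha=1/\log n$ and large $q$, we have $1/h\le2\alpha$.

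Start the discrete-time walk at a node $v$ of layer $0$ and observe it at even times. In a layer $i<p$, it stays in place with probability $1/2$ and otherwise changes layer. A change is forward with probability at least $2p/(2p+1)$, and then follows $\Gamma_{i+1}$. So with probability at least $1/2$, the first $p$ changes are forward. Given this, the walk arrives in layer $p$ with law $\Gamma(v,\cdot)$, after an independent number of steps with mean $4p$. It survives these steps with probability at least $1-4p\alpha$.

From a node $w$ of layer $p$, the walk visits a leaf and returns with probability $h/(h+1)$. Hence
$$\pi_w(w)\ge\frac{\alpha}{1-(1-\alpha)^2h/(h+1)}\ge\frac\alpha{2\alpha+1/h}\ge\frac14 .$$
For large $q$, the block of $\Pi$ from layer $0$ to layer $p$ is therefore at least $\Gamma/10$.

Let $c'=1/(p+3)$, and consider a decomposition of size $r$ and weight $n^{c'}=o(q)$. Apply Claim 2 to this block, with $a\le\bar nr$ and $w\le n^{c'}\bar n$. If every row has error at most $1/256$, then
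$$\frac{\bar n}{256}\ge\frac1{10}\big(\bar n-qr-rq^3(1+\log\bar n)\big)-o(\bar n).$$
Thus $r\ge q^{p-2-o(1)}=n^{1-4/(p+2)-o(1)}$, which exceeds $n^{1-c}$ for large $q$. ∎

### C.5 Proof of Theorem 4

The hypotheses give $b\ge2^{8k}$ and $\alpha\ge1/b$.

**Cells.** We use the rounded iteration of [17]. Let $\delta=\alpha^2/(4R)$ and $\Pi_0=0$. Obtain $\Pi_{t+1}$ from $\alpha I+(1-\alpha)P\Pi_t$ by deleting the entries below $\delta$. By induction, $0\le\Pi_t\le\Pi$, and the entrywise error is at most $(1-\alpha)^t+\delta/\alpha$. Each row of $\Pi_t$ has at most $1/\delta$ nonzeros, so an iteration costs $O(m/\delta)$. After $t=\lceil\alpha^{-1}\log(4R/\alpha)\rceil$ iterations, the error is at most $\alpha/(2R)$ and the total cost is $O(m\Lambda)$.

In Appendix B.1, take $K'=K_2$ and
$$B'(x)=\{y\notin K':\Pi_t(x,y)\ge\alpha/(2R)\}.$$
Since $\pi_x(y)\ge\alpha h_{K'}(x,y)$ and $|B'(x)|\le2R/\alpha\le Rb^2$, the conditions (10) hold. The rest of Appendix B.1 builds a cell system in time $O(m\Lambda)$.

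**Sparse part.** Each row of $Z$, $M$ and $F$ has at most $\Lambda$ nonzeros and is found from a linear system on one cell. This takes $O(n\Lambda^3)$ time in total. Each row of $S$ is then computed from its definition in time $O(k\Lambda^{\ell+1})$. By (3), all the work so far is $O(km^2/b)$.

**Basis vectors.** Draw $D_1,\dots,D_{k-1}$. The expected number of basis vectors in (8) is at most $4m/b+kn/b\le2km/b$.

To sample from $e_uM^{k-i}\Pi$, take $k-i$ steps according to $M$, returning zero if the substochastic chain dies, and then run a PPR walk. This takes expected time $O(k+1/\alpha)$. The vectors $\pi_u$ are sampled directly. For each basis vector, average $\lceil n\sqrt b\rceil$ samples. By Cauchy–Schwarz, the expected $l_1$ error is at most $b^{-1/4}$.

**Coefficients.** For $i\ge1$, the row $e_vW_i$ is a sum of signed weights over paths of length $i$. Let $c_i(v)$ be the sum of the absolute values of these weights. Each entry of $I-D_j$ has expected absolute value at most two, and each diagonal entry of $D_i$ has mean one. By independence, $\mathbb E[c_i(v)]\le2^{i-1}$.

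A backward recursion computes the total absolute weight of the continuations from each node at each position. Over all $i$, it takes time $O(k^2n\Lambda)$. We can then sample a path from $v$, proportionally to its absolute weight, in time $O(k)$. The indicator of its endpoint, multiplied by $c_i(v)$ and by the sign of the path, is an unbiased estimate of $e_vW_i$ supported on a fixed set of $r_i$ coordinates. The average of $\lceil r_i\sqrt b\rceil$ samples has expected $l_1$ error at most $c_i(v)b^{-1/4}$, conditionally on the $D_j$.

The row $e_vW_0$ is a sub-probability vector on $K$. We estimate it from $\lceil|K|\sqrt b\rceil$ runs of the chain $Z+M+F$, with expected error at most $b^{-1/4}$.

The sampling takes expected time $O(k^2nm/(\alpha\sqrt b))$ in total. This gives the stated running time.

**Error.** Let $\hat W,\hat Y$ be the estimated factors. We have $\|\hat Y\|_\infty\le1$ and $\hat W\hat Y-WY=(\hat W-W)\hat Y+W(\hat Y-Y)$. Let $\omega'(v)\le\omega(v)$ denote the left side of (6). Lemma 3 then gives
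$$\mathbb E[\mathrm{err}(v)]\le\omega'(v)+b^{-2}+2b^{-1/4}\Big(1+\sum_{i=1}^{k-1}2^{i-1}\Big)\le\omega'(v)+\frac1s ,$$
where we used $b\ge2^{8k}$. The bounds on $\omega$ in Lemma 5 and Appendix C.2 hold for every cell system. This proves the first part of the theorem.

**All rows.** For large $m$, take $s=\lfloor(\log_2m/8)^{1/9}\rfloor$. The hypotheses of the first part hold, and $m^{1/(2s^5)}\ge2^{4s^4}$. Since $S\le\sum_{j<k}M^jZ$ entrywise, the numbers $\omega'(v)$ are differences of row sums. They can be computed exactly within the same time bound.

For each $v$ with $\omega'(v)>\epsilon/2$, compute $\pi_v$ to $l_1$ error $\epsilon$ by power iteration, in time $O(m\alpha^{-1}\log(2/\epsilon))$, and add it to the basis. Applying Lemma 5 as in the derivation of (17), there are at most $me^{1-\epsilon s/1400}$ such nodes. Every other row has expected error at most $\epsilon/2+1/s\le\epsilon$. Since $1/\alpha$ is polylogarithmic in $m$, the total expected time is $m^2\exp(-\Omega((\log m)^{1/9}))$. ∎

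## References

[1] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[2] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[3] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

[4] C. Bordenave, P. Caputo, and J. Salez. Random walk on sparse random digraphs. *Probability Theory and Related Fields* 170, 2018.

[5] P. Caputo and M. Quattropani. Mixing time of PageRank surfers on sparse random digraphs. arXiv:1905.04993.

[6] E. B. Davies. Non-Gaussian aspects of heat kernel behaviour. *Journal of the London Mathematical Society* 55, 1997.

[7] Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. *Theory of Computing* 16, 2020.

[8] M. Fornace and M. Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918.

[9] D. F. Gleich. PageRank beyond the Web. *SIAM Review* 57, 2015.

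[10] D. F. Gleich, K. Kloster, and H. Nassar. Localization in seeded PageRank. arXiv:1509.00016.

[11] G. Jeh and J. Widom. Scaling personalized web search. *WWW*, 2003.

[12] J. Keilson. *Markov Chain Models: Rarity and Exponentiality.* Springer, 1979.

[13] P. Lofgren, S. Banerjee, and A. Goel. Personalized PageRank estimation and search: A bidirectional approach. *WSDM*, 2016.

[14] S. V. Lokam. Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity. *Journal of Computer and System Sciences* 63, 2001.

[15] Yu. Malykhin. Widths and rigidity. *Sbornik: Mathematics* 215, 2024.

[16] J. Norris, Y. Peres, and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822.

[17] T. Sarlós, A. A. Benczúr, K. Csalogány, D. Fogaras, and B. Rácz. To randomize or not to randomize: Space optimal summaries for hyperlink analysis. *WWW*, 2006.

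[18] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing* 20, 1991.

[19] L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

[20] D. Vial and V. Subramanian. Personalized PageRank dimensionality and algorithmic implications. arXiv:1804.02949, 2018.

[21] D. Vial and V. Subramanian. A structural result for Personalized PageRank and its algorithmic consequences. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 3, 2019.
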